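# On the Word Length at Which Approximate Message Passing Detects a Discrete Measurement Ensemble

Claude

*Autonomous unpublished manuscript*

**Abstract.** State evolution for approximate message passing (AMP) with smooth nonlinearities is the same for Gaussian and discrete measurement ensembles. A non-smooth function, however, can read the low-order digits of an iterate, and these digits eventually reveal that the matrix is discrete. We determine how many digits this takes. Consider $T$ iterations on an $n\times N$ matrix whose independent, finitely valued, unskewed entries have entropy $H$ bits. Each vector receives a vanishing public dither before it is multiplied, and each product is rounded to $B$ bits. If $n/N$ is below a constant, the total variation distance between the entire run and its Gaussian counterpart jumps from $0$ to $1$ at $B=HnN/(T(n+N))$. For every aspect ratio, this expression is correct up to a constant factor. The nonlinearities may be discontinuous, non-separable and dependent on the dimension.

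## I. Introduction

AMP [2] estimates a signal $x_0\in\mathbb R^N$ from
$$y=Ax_0+w,\qquad A\in\mathbb R^{n\times N},\qquad n/N\to\rho\in(0,\infty),$$
by alternating products with $A$ and its transpose $A^*$. For Gaussian $A$, the conditioning technique [3], [4] gives the law of each product given the past, and state evolution (SE) follows. Yang [5] showed that in this setting smoothness can be replaced by the growth bound that defines a controlled function.

SE has been extended to non-Gaussian independent entries by Bayati *et al.* [6], Chen and Lam [7], and Wang *et al.* [8], and to non-separable functions by Lovig *et al.* [9]. These results concern empirical averages of polynomial or Lipschitz-type functions, which are insensitive to low-order digits. Dembo *et al.* [10] compared whole trajectories of a related dynamics, but with noise of constant size and up to a factor $e^{o(n)}$.

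Nguyen and Kim [1] proposed to apply the conditioning technique to independent entries and controlled functions together. Dwivedi and Kim [11] showed that the independence property behind this step characterizes the Gaussian ensemble, and they proved SE for $C^1$ Lipschitz functions by another route. The failure is most severe for a discrete ensemble, where one generic product, known exactly, determines $A$. An implementation keeps only finitely many digits of each product. We therefore ask: *up to what word length does Gaussian conditioning remain a correct description of AMP on a discrete ensemble?* Our contributions are as follows.

- For sufficiently overcomplete ensembles, we find the exact threshold. The whole run is asymptotically indistinguishable from a Gaussian run until the number of stored bits, $T(n+N)B$, reaches the entropy $HnN$ of the matrix.
- For every $\rho$, we show that the critical word length has order $\min(n,N)/T$.

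For a single linear form, entropy thresholds are known from the leftover hash lemma [12] and from number partitioning [13]. In AMP, the multiplied vectors are adaptive and every entry serves both a row and a column. The main task is to show that the products with $A$ extract essentially all the entropy left by the products with $A^*$. The proof borrows Patarin's treatment of adaptivity [14], the saddle-point analysis of matrices with given margins [15], Odlyzko's column exposure [16], and arguments of Johnson [17] and Esseen [18]. It uses no result of [1].

*Notation.* The form $\langle\cdot,\cdot\rangle$ is bilinear and unnormalized, and $\|\cdot\|$ is the Euclidean or Frobenius norm. We write $U_i$ for row $i$ of $U$, viewed as a column vector, and $U_I$ for $U$ with the rows outside $I$ set to zero. The projection onto the column space of $M$ is $P_M$, and $P_M^\perp$ is its complement. Constants $c,C,c_0,c_1,C_1$ depend only on $\mathcal A$ and $p_0$ of Section III-A. Constants $c'$ and those in $O(\cdot)$ may depend on all fixed parameters. Each $o(1)$ is uniform in indices and in the algorithm. "With high probability" (w.h.p.) means with probability $1-o(1)$.

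## II. Preliminaries

### A. Dithered Runs

Fix $T\ge1$, and let $[\cdot]_B$ round each coordinate to the nearest multiple of $2^{-B}$, where $B\ge 0$. An algorithm holds side information independent of $A$, such as $(x_0,w)$. It issues queries $q^1,m^1,\dots,q^T,m^T$ and receives the responses $[Aq^t]_B$ and $[A^*m^t]_B$.

Each query is a *planned query* plus $\epsilon$ times a fresh standard Gaussian vector, called the dither. The planned query is any Borel function of the side information and the earlier queries and responses. An example is AMP:
$$\begin{aligned}q^t&=f_t(\mathbf h^t,x_0)+\epsilon z^t,& \mathbf b^t&=[Aq^t]_B-\lambda_tm^{t-1},\\ m^t&=g_t(\mathbf b^t,w)+\epsilon\tilde z^t,& \mathbf h^{t+1}&=[A^*m^t]_B-\xi_tq^t.\end{aligned}\tag{1}$$
The *run* consists of the side information and all queries and responses. It determines the dithers, so these conceal nothing from an observer.

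Put $\Xi=\sqrt nA$, $\hat m^t=m^t/\sqrt n$, $M=[\hat m^1|\cdots|\hat m^T]$ and $Q=[q^1|\cdots|q^T]$. Define
$$X=\Xi^*M,\qquad Y=P_M^\perp\Xi Q,\qquad S=\Xi-P_M^\perp\Xi P_Q^\perp .$$
Here $Y$ lies in $\mathcal U=\{U\in\mathbb R^{n\times T}:M^*U=0\}$, which has dimension $D=T(n-T)$. Given $(Q,M)$, both $S$ and the unrounded products are linear functions of $(X,Y)$. For fixed $(Q,M)$ and standard Gaussian $\Xi$, the density of $(X,Y)$ is
$$\phi=c_M^N\,c_Q^{\,n-T}e^{-\|S\|^2/2},\qquad c_M=\det(2\pi M^*M)^{-1/2},\quad c_Q=\det(2\pi Q^*Q)^{-1/2}.\tag{2}$$

### B. Frequently Used Results

**Lemma 1** (Gaussian conditioning [3], [4]). *Let $\Xi$ be standard Gaussian. Given the side information, the queries and unrounded products so far, and the next query, $\Xi$ is distributed as $S+P_M^\perp\tilde\Xi P_Q^\perp$. Here $\tilde\Xi$ is an independent copy, and $S,M,Q$ are formed from the answered queries.*

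**Lemma 2** ([19], [20]). *Let $a$ have independent, centered, unit-variance coordinates in $\mathcal A$, and let $g$ be standard Gaussian.*

*a) $\mathbb Ee^{\langle\zeta,a\rangle}\le e^{C\|\zeta\|^2}$ for real $\zeta$.*

*b) $\Pr(\|P_Wa\|^2<k/2)\le2e^{-ck}$ for every subspace $W$ of dimension $k$.*

*c) $\operatorname{Var}F(g)\le\mathbb E\|\nabla F(g)\|^2$. If a real function $F$ is $1$-Lipschitz on a set $\mathcal B$ and $\Pr(g\in\mathcal B,\,F(g)\le s)\ge1/2$, then $\mathbb E[e^{2F(g)};g\in\mathcal B]\le Ce^{2s}$.*

The last assertion is Gaussian concentration for a Lipschitz extension of $F$.

## III. Main Results

### A. Definitions and Assumptions

*1) Measurement matrix.* The entries of $\Xi$ are independent and take values in a fixed finite set $\mathcal A\subset\mathbb R$. Every letter has probability at least $p_0>0$, and the first three moments are $0,1,0$. The entries need not be identically distributed, but each column has Shannon entropy $(H+o(1))n$ bits. Uniform signs give $H=1$.

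*2) Algorithm.* For some $L=n^{o(1)}$, we have $1/L\le\epsilon\le1$, and all coordinates of the planned queries are bounded by $L$.

Let $\mathsf P_n$ be the law of the run under this ensemble. Let $\mathsf G_n$ be its law when $\Xi$ is standard Gaussian.

*3) Scalar transforms.* Put $\Phi_{ij}(z)=\mathbb Ee^{z\Xi_{ij}}$ for the discrete ensemble. Let $\Delta>0$ be the difference of two fixed letters, and let $\{\theta\}$ be the distance from $\theta$ to $(2\pi/\Delta)\mathbb Z$. For bounded real $\kappa_{ij}$ and some $c_1\in(0,1/4]$,
$$\ln\Phi_{ij}(z)=z^2/2+\kappa_{ij}z^4+O(|z|^5)\quad\text{near }0,\tag{3}$$
$$|\Phi_{ij}(\zeta+\mathrm i\theta)|\le\Phi_{ij}(\zeta)e^{-2c_1\{\theta\}^2}\quad\text{for real }\theta\text{ and }\zeta\in[-1,1].\tag{4}$$

### B. Equidistribution Lemmas

Put $h=H\ln2$, $b=h/(1+\rho)$ and $\gamma=h-b=\rho b$. Fix $\eta\in(0,b/4)$, and define $\delta,\delta_1,\tau$ by
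$$\delta^{-T}=e^{(b-3\eta)n},\qquad(2\delta_1)^{-T}=e^{(b-2\eta)n},\qquad\tau=n^{-0.45}.$$
Except in Proposition 1a)–c), we assume that $\rho$ is below a small constant $\rho_0(\mathcal A,p_0)$.

Let $v_{ij}=1-(P_M^\perp)_{ii}(P_Q^\perp)_{jj}$ and $H_4(x;v)=x^4-6vx^2+3v^2$. For $u\in\mathbb R^T$, let $\Theta(u)=\sum_j\{\langle u,Q_j\rangle\}^2$.

**Proposition 1.** *In the Gaussian run, the following hold w.h.p.*

*a) All query coordinates are bounded by $n^{o(1)}$. The singular values of $M$ and $Q/\sqrt n$ lie between $n^{-o(1)}$ and $n^{o(1)}$. Hence the diagonals of $P_M$ and $P_Q$ are at most some $\ell=n^{-1+o(1)}$.*

*b) $\max|S_{ij}|\le n^{-1/2+o(1)}$, $\|S\|^2=O(n)$, and $\sum_{ij}\kappa_{ij}H_4(S_{ij};v_{ij})=o(1)$.*

*c) No coordinate of an unrounded product is within $2^{-B}n^{-3}$ of a rounding boundary.*

*d) $\int_{\tau<\|u\|\le n^3/\delta}e^{-c_1\Theta(u)}\,du\le\exp(-\tau^2n^{1-o(1)})$.*

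*Proof.* See Appendix A. ∎

Let $\mu_j$ be the law of column $j$ of the discrete $\Xi$. Call $a\in\mathcal A^n$ *typical* if $\mu_j(a)\le e^{-(h-\eta)n}$. Atypical vectors have total mass at most $e^{-c'n}$ by Hoeffding's inequality. The discrete columns compatible with $X_j$ are weighted by
$$\nu_j(a)=\mu_j(a)\,\mathbf 1_{a\text{ typical}}\prod_{t=1}^TK(\langle\hat m^t,a\rangle-X_{jt})\le e^{-(\gamma+\eta)n},\tag{5}$$
where $K$ is the uniform density on $[-\delta_1,\delta_1]$. Write $\nu_j[f]=\sum_a\nu_j(a)f(a)$, and likewise for $\mu_j$. The *size* of a product function $f(a)=\prod_if_i(a_i)$ is $\sum_i\|f_i-1\|_\infty$.

Set $\beta_t=0.01\cdot3^{t-T}$, $R_t=n^{1/2-\beta_t}$ and $\mathcal D=\prod_t[-R_t,R_t]$.

**Proposition 2.** *In the Gaussian run, the following hold w.h.p. for all $j$.*

*a) Every product function $f$ of size at most $n^{0.95}$ satisfies*
$$\nu_j[f]=(2\pi)^{-T}\int_{\mathcal D}\mu_j\big[f\,e^{\mathrm i\langle Mv,\cdot\rangle}\big]e^{-\mathrm i\langle v,X_j\rangle}dv+O(e^{-n^{0.95}}).$$

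*b) $\nu_j[1]\le n^{o(1)}$. For every unit vector $u$ and $1\le k\le n$,*
$$\nu_j\big(a:\langle u,a\rangle\ge\sqrt{k/8}\big)\le n^{o(1)}e^{-4h\rho k}+e^{-\gamma n}.$$

*Proof.* See Appendix B. ∎

On the support of $\nu_j$ we have $\|M^*a-X_j\|_\infty\le\delta_1$, and $\delta_1/\delta$ is exponentially small. Suppose that Proposition 2b) holds, that $\|\operatorname{Re}z\|_\infty\le n^{-1/2+o(1)}$, and that $v\in\mathbb C^T$ has $\|v\|\le n^4/\delta$. Then
$$\nu_j[e^{\langle z+Mv,\cdot\rangle}]e^{-\langle v,X_j\rangle}=\nu_j[e^{\langle z,\cdot\rangle}]+O(e^{-c'n}).\tag{6}$$
Frequencies therefore matter only modulo the columns of $M$. We measure $U\in\mathcal U$ by
$$\psi(U)=\min_{V\in\mathbb R^{T\times T}}\sum_i\min\big(\tau^2,\|(U+MV)_i\|^2\big).$$
Call a minimizer $\tilde U=U+MV$ a *reduced form* of $U$, with *active set* $I=\{i:\|\tilde U_i\|>\tau\}$. Minimality gives
$$M^*\tilde U_{I^c}=0,\qquad\psi(U)=\tau^2|I|+\|\tilde U_{I^c}\|^2.\tag{7}$$

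**Proposition 3.** *Let $M$ satisfy Proposition 1a), and let $(M,X_j)$ satisfy Proposition 2. Let $U\in\mathcal U$ with $\|U\|\le n^2/\delta$.*

*a) Suppose $\psi(U)\le4n^{0.02}$. Take real vectors $r,\zeta$ with $\|r\|\le n^{o(1)}$ and $\|\zeta\|_\infty\le n^{-1/2+o(1)}$, and put $u=\tilde Ur$. Then*
$$\big|\nu_j[e^{\langle\zeta+\mathrm iUr,\cdot\rangle}]\big|\le c_M\exp\Big(\tfrac12\|\zeta\|^2-\tfrac12\|u_{I^c}\|^2+C\|u_{I^c}\|_4^4-c_1\sum_{i\in I}\{u_i\}^2+(1+|I|)n^{-1+o(1)}\Big).\tag{8}$$
*The right side is at least $e^{-n^{0.93}}$. It is at most $n^{o(1)}\exp(\frac12\|\zeta\|^2-c_1\sum_{i=1}^n\{u_i\}^2)$.*

*b) If $\psi(U)\ge n^{0.02}$, then*
$$\Pi_j(U):=\sum_{a,a'}\nu_j(a)\nu_j(a')e^{-\|U^*(a-a')\|^2/2}\le n^{-0.01+o(1)}.$$

*Proof.* See Appendix C. ∎

### C. The Word-Length Threshold

**Theorem 1.** *There are $\rho_0,c>0$, depending only on $\mathcal A$ and $p_0$, such that the following holds. Fix $T$, take any algorithm and ensemble as in Section III-A, and put*
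$$B_*=\frac{HnN}{T(n+N)}.$$

*a) If $\rho\le\rho_0$ and $\limsup B/B_*<1$, then $d_{\rm TV}(\mathsf P_n,\mathsf G_n)\to0$.*

*b) For every $\rho$, if $\liminf B/B_*>1$, then $d_{\rm TV}(\mathsf P_n,\mathsf G_n)\to1$.*

*c) For every $\rho$, if $B\le cB_*$, then $d_{\rm TV}(\mathsf P_n,\mathsf G_n)\to0$.*

*Remark 1.* In cases a) and c), every limit in probability or in distribution for the Gaussian run also holds for the discrete run. This covers SE, fluctuations, extreme coordinates, and statistics of the last stored digits. The conditional law of each response given the past is also within $o(1)$ of its Gaussian counterpart in expected total variation. In this sense the conditioning proposed in [1] gives correct predictions at exponentially fine resolution.

*Remark 2.* A controlled function is bounded by a multiple of $\exp(O(\|x\|^\lambda))$ with $\lambda<2$. If its arguments saturate at $\pm\sqrt{\ln n}\,\ln\ln n$, its values are at most $n^{o(1)}$. Thus (1) with saturation is covered for all controlled functions. The dither may vanish, for example $\epsilon=1/\ln n$.

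*Remark 3.* Neither the dither nor the third-moment condition can simply be dropped. Without dither, the all-ones query to a sign matrix gives a vector in $n^{-1/2}\mathbb Z^n$, which $\log_2n$ bits expose. For i.i.d. entries with nonzero third moment and the same planned query, $n^{-1/2}\sum_i(Aq^1)_i^3$ is asymptotically normal with a shifted mean.

## IV. Proof of Theorem 1

We condition on the side information. Steps 1–3 prove a), and Step 4 proves b) and c).

### A. Step 1: Reduction to a Density Estimate

Choose $\eta$ so that $TB\ln2\le(b-4\eta)n$ for large $n$. For fixed $(Q,M)$ and discrete $\Xi$, add independent noise of density $K$ to each coordinate of $X$. Add isotropic Gaussian noise of standard deviation $\delta$ to $Y\in\mathcal U$. Let $p(X,Y)$ be the resulting sub-density on the event that all columns are typical. Steps 2 and 3 show that
$$p/\phi=1+o(1)\quad\text{w.h.p. at the point }(Q,M,X,Y)\text{ of the Gaussian run.}\tag{9}$$

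To deduce a), fix the dithers. A value $\mathfrak r$ of the run determines $(Q,M)$. It occurs exactly when $(X,Y)$, computed from these fixed queries, lies in a certain rounding cell. Let $\mathcal C_{\mathfrak r}$ be the part of this cell where Proposition 1 and (9) hold.

The added noise has norm at most $n^2\delta$ except with probability $e^{-n^3}$. By Proposition 1a) and c), noise this small cannot move a point from outside the cell into $\mathcal C_{\mathfrak r}$. Hence
$$\mathsf P_n(\mathfrak r\mid\text{dithers})\ge\int_{\mathcal C_{\mathfrak r}}p-e^{-n^3}\ge(1-o(1))\int_{\mathcal C_{\mathfrak r}}\phi-e^{-n^3}.$$
The same lower bound holds for $\mathsf G_n$. Only $e^{O(n^2)}$ sets $\mathcal C_{\mathfrak r}$ are nonempty, because their responses are polynomially bounded. Summing over $\mathfrak r$ and averaging over the dithers shows that the two laws have common mass $1-o(1)$.

Let $s^j$ be column $j$ of $S$, and put $F_j(z)=\nu_j[e^{\langle z,\cdot-s^j\rangle}]$. Fourier inversion in $Y$ gives
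$$p=(2\pi)^{-D}\int_{\mathcal U}\Psi(\mathrm iU)\,dU,\qquad\Psi(Z)=e^{\delta^2\langle Z,Z\rangle/2}\prod_jF_j(ZQ_j).$$
The cutoff $\chi=\min\big(1,(2-n^{-0.01}\sqrt\psi)_+\big)$ is $1$-Lipschitz and is determined by $M$. Write $p=p_1+p_2$ by inserting $\chi$ and $1-\chi$ in the integral. In every integral below, the region $\|U\|>n^2/\delta$ contributes $O(e^{-n^3})$, and we omit it.

### B. Step 2: Frequencies with Few Active Rows

We show that $p_1=(1+o(1))\phi$ whenever Propositions 1 and 2 hold. In that case,
$$\phi=n^{-nT/2+o(n)}.\tag{10}$$

For upper bounds, we sum over the active set $I$ and integrate over reduced forms. This is valid because the projection from $\{\tilde U:M^*\tilde U_{I^c}=0\}$ onto $\mathcal U$ has Jacobian at most one. On the support of $\chi$ we have $|I|\le4n^{0.92}$. Consequently $\|P_M\tilde U\|=\|P_M\tilde U_I\|=o(\|\tilde U\|)$, and $\|\tilde U\|\le2\|U\|$.

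**a) Shifting the contour.** Put $\Lambda=Y(Q^*Q)^{-1}$, so that $\Lambda Q_j=P_M^\perp s^j$. By (6), each factor of $\Psi(\alpha\Lambda+\mathrm iU)$, for $0\le\alpha\le1$, can be bounded using (8) with $\zeta=\alpha s^j$. Thus
$$|\Psi(\alpha\Lambda+\mathrm iU)|\le\exp\Big(n^{1+o(1)}-c_1\|\tilde U_{I^c}Q^*\|^2-c_1\sum_{i\in I}\Theta(\tilde U_i)\Big).$$
Integrate the active rows using Proposition 1d). By (7), what remains is at most $\exp(n^{1+o(1)}-n^{1-o(1)}\psi)$. The choices of $I$ and the volume of $\tilde U_{I^c}$ cost a factor $\exp(n^{1+o(1)})$. Therefore
$$\int_{n^{0.02}\le\psi\le4n^{0.02}}|\Psi(\alpha\Lambda+\mathrm iU)|\,dU\le e^{-n^{1.01}}.\tag{11}$$
Since $\Psi$ is entire, integration by parts gives
$$\frac d{d\alpha}\int\chi\,\Psi(\alpha\Lambda+\mathrm iU)\,dU=\mathrm i\int\langle\nabla\chi,\Lambda\rangle\Psi(\alpha\Lambda+\mathrm iU)\,dU.$$
By (10) and (11), replacing $\Psi(\mathrm iU)$ by $\Psi(\Lambda+\mathrm iU)$ changes $p_1$ by $o(\phi)$.

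**b) Nonempty active sets.** Use (8) with $\zeta=s^j$. Its quadratic term makes $\theta=\tilde U_{I^c}Q^*$ standard Gaussian on a subspace of dimension $T(n-T-|I|)$. The coordinates of $\theta$ have variance at most $\ell$.

On the convex set $\max_{i\notin I}\|\tilde U_i\|\le\tau$, the function $C\|\theta\|_4^4$ has Lipschitz constant at most $n^{1+o(1)}\tau^3=o(1)$. W.h.p. $\theta$ lies in this set and the function is at most $n^{o(1)}$. By Lemma 2c), the quartic term costs a factor $\exp(n^{o(1)})$.

Comparison with (2) and Proposition 1d) now bound the total contribution by
$$\phi\,e^{n^{o(1)}}\sum_{r\ge1}\binom nr\Big(c_Q^{-1}e^{n^{o(1)}}e^{-n^{0.1-o(1)}}\Big)^r=o(\phi).$$

**c) The main term.** By b) and (11), it remains to integrate over
$$\mathcal B=\{U\in\mathcal U:\max_i\|U_i\|\le\tau,\ \|U\|^2\le n^{0.02}\},$$
where $\chi=1$. Put $u=UQ_j$ and $z=s^j+\mathrm i(u+g)$, with $g$ standard Gaussian on the column space of $M$. Equation (6) and Proposition 2a) give
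$$F_j(\Lambda Q_j+\mathrm iu)=c_Me^{-\|s^j\|^2/2-\|u\|^2/2}\Big(\mathbb E_g\Big[\prod_i\Phi_{ij}(z_i)e^{-z_i^2/2};\,g\in M\mathcal D\Big]+O(e^{-n^{0.9}})\Big).$$
By (3), the product is at most $e^{o(1)(1+\|g\|^2)}$ in modulus. We may thus restrict to $\|g\|\le\ln n$ with an error below every power of $n$. There $|z_i|\le n^{-0.45+o(1)}$, so the expression in parentheses equals
$$\exp\Big(\sum_i\kappa_{ij}\mathbb E_gz_i^4+O(n^{-1.2})\Big).$$

Let $J(U)$ be the sum of these quartic terms over $j$. Multiplying over $j$ yields
$$p_1/\phi=\mathbb E\big[e^{J(U)+o(1)};U\in\mathcal B\big]+o(1),$$
where $\theta=UQ^*$ is standard Gaussian on $\mathcal UQ^*$ and $\Pr(\mathcal B)\to1$. Since $\theta_{ij}+g_i$ has variance $v_{ij}$,
$$\mathbb EJ=\sum_{ij}\kappa_{ij}H_4(S_{ij};v_{ij})=o(1).$$
The gradient of $J$ in $\theta$ is at most $n^{-0.35+o(1)}$, both on $\mathcal B$ and in root mean square. By Lemma 2c), $J\to0$ in probability and $e^J\mathbf 1_{\mathcal B}$ is bounded in $L^2$. Hence $p_1/\phi\to1$.

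### C. Step 3: The Remaining Frequencies

**a) Removing adaptivity.** Consider a reference experiment in which all query coordinates are i.i.d. $\mathcal N(0,4L^2)$ and independent of the Gaussian matrix. Given the matrix and the past, each actual query coordinate has density at most $3L^2$ times the reference density. So the actual law of $(\Xi,Q,M)$ is at most $n^{o(n)}$ times the reference law.

Let $\mathcal E$ be the event of Propositions 1 and 2. For $M$ satisfying Proposition 1a), let $\mathcal E_j$ be the set of $X_j$ that satisfy Proposition 2 and $\|X_j\|\le n^{o(1)}$. The last bound holds on $\mathcal E$ because $X_j=M^*s^j$.

In the reference experiment, $\mathbb E_{Q_j}|F_j(\mathrm iUQ_j)|^2\le\Pi_j(U)$. Apply (10), then Plancherel's identity in $Y$, and then average over $Q$. This gives
$$\mathbb E\big[|p_2/\phi|^2;\mathcal E\big]\le n^{nT/2+o(n)}\sup_M\int_{\psi\ge n^{0.02}}e^{-\delta^2\|U\|^2}\prod_j\Big(\int_{\mathcal E_j}\Pi_j(U)\,dX_j\Big)dU.\tag{12}$$

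Set $N'=N-\lceil\eta N/b\rceil$. By Proposition 3b), the factors with $j>N'$ have product at most $n^{-c'n}$. It suffices to bound the integral of the other factors over all of $\mathcal U$ by $n^{-nT/2+o(n)}$.

Define $\pi_j(a,a')=\int_{\mathcal E_j}\nu_j(a)\nu_j(a')\,dX_j$, and write $d_j=P_M^\perp(a-a')$ for the $j$th pair. The integral in question is Gaussian in $U$ and equals
$$(2\pi)^{D/2}\int\det\Big(2\delta^2\,\mathrm{Id}+\sum_{j\le N'}d_jd_j^*\Big)^{-T/2}\prod_{j\le N'}d\pi_j.\tag{13}$$
The determinant is taken on the range of $P_M^\perp$.

**b) One column.** Since $\int\nu_j(a)\,dX_j\le\mu_j(a)$, the mass of $\pi_j$ is at most $n^{o(1)}$. Let $W$ be a $k$-dimensional subspace of the range of $P_M^\perp$. If $\|P_Wa\|^2\ge k/2$ and $\|P_W(a-a')\|^2\le k/8$, then
$$\big\langle P_Wa/\|P_Wa\|,\,a'\big\rangle\ge\sqrt{k/8}.$$
Lemma 2b) and Proposition 2b) therefore give, for small $\rho_0$,
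$$\pi_j\big(\|P_Wd_j\|^2\le k/8\big)\le n^{o(1)}\max(e^{-4h\rho k},e^{-\gamma n}).\tag{14}$$

**c) Exposing the columns.** Examine $d_1,\dots,d_{N'}$ in order. Let $W$ be the orthogonal complement, within the range of $P_M^\perp$, of the vectors accepted so far. Accept $d_j$ if $\|P_Wd_j\|^2>\dim W/8$, and reject it otherwise.

Suppose that the final dimension of $W$ is $k$. The accepted vectors have Gram determinant at least $\prod_{l=k+1}^{n-T}(l/8)$. The integrand of (13) is therefore at most
$$e^{O(n)}n^{-nT/2}(n^{T/2}\delta^{-T})^k\le e^{O(n)}n^{-nT/2}e^{(b-2\eta)nk}.\tag{15}$$

There are at least $N'-n+k$ rejections, each at a dimension of at least $k$. This number is at least $N/2$, and it is also at least $kN'/n$. Sum over the at most $2^N$ acceptance patterns and apply (14). The outcomes with final dimension $k$ have total weight at most
$$n^{o(n)}\max\big(e^{-2h\rho Nk},\,e^{-\gamma N'k}\big).\tag{16}$$

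Now $\gamma=\rho b$ implies $\gamma N'/n\to b-\eta$. This is where the exact threshold enters. The product of (15) and (16) is at most $n^{-nT/2+o(n)}$ for each $k$, so (13) obeys the same bound.

It follows that (12) tends to zero. Together with Step 2, this proves (9) and part a).

### D. Step 4: The Converse and General Aspect Ratios

For b), fix a small $\eta>0$. By Chebyshev's inequality, the discrete matrix lies w.h.p. in a fixed set of at most $2^{(H+\eta)nN}$ matrices. Given the dithers, these produce at most that many runs.

A run satisfying Proposition 1a) has a cell of diameter at most $n^{O(1)}2^{-B}$ in dimension $T(n+N-T)$. By (2), its Gaussian probability given the dithers is at most $n^{O(n)}2^{-BT(n+N-T)}$. For small $\eta$, the listed runs that satisfy Proposition 1a) thus have total Gaussian probability $o(1)$. Proposition 1a) itself fails with Gaussian probability $o(1)$. Membership in the list distinguishes the two laws, which proves b).

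For c), note that the proof of a) used only a lower bound on the column entropies. Every entry has entropy at least a constant. Divide the rows into $\lceil\rho/\rho_0\rceil$ nearly equal strips. Consider the extended run that records each strip's products with $B+10\log_2n$ bits and forms the original responses from them.

Replace the strips by Gaussian strips one at a time. At each replacement, the other strips and their dithers are side information. Part a) applies when $TB\le c\min(n,N)$, so the extended runs have total variation distance $o(1)$.

The reconstructed responses are correct unless a reconstructed product is within $2^{-B}n^{-4}$ of a rounding boundary. This event is determined by the extended run. By Proposition 1c), it has probability $o(1)$ for Gaussian strips, and hence also for discrete strips. Since $TB_*\le H\min(n,N)$, part c) follows. ∎

## V. Conclusion

With a vanishing dither, AMP on a discrete ensemble is indistinguishable from Gaussian AMP at word lengths linear in the dimension, however rough its nonlinearities are. For $\rho\le\rho_0$, the only obstruction is the entropy of the matrix. We have not optimized $\rho_0$. For larger $\rho$, Theorem 1 locates the threshold only up to a constant factor, and we conjecture that it is still $B_*$.

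## Appendix A: Proof of Proposition 1

**a)** W.h.p. all query coordinates are at most $L+\ln n$ in modulus. W.h.p. each query is also at distance at least $c'\epsilon\sqrt n$ from the span of the earlier queries on its side. These facts bound the largest singular values from above and the Gram determinants from below, which proves a).

From now on, in this appendix and the next, expectations are restricted to the event that a) holds for the queries issued so far. By Lemma 1, each coordinate of a new product is then conditionally Gaussian with density at most $\sqrt n$.

**b)** Each product adds to $S$ an outer product of two vectors. One is a unit Gram–Schmidt query vector, whose coordinates are at most $\sqrt\ell$. The other is an orthogonal projection of a fresh standard Gaussian vector. This gives the first two bounds at every stage.

By Lemma 1, $\sum\kappa_{ij}H_4(S_{ij};v_{ij})$ is the conditional expectation of $\sum\kappa_{ij}H_4(\Xi_{ij};1)$. It is therefore a martingale starting at zero. Its gradient in the fresh Gaussian vector has squared norm at most $C\sum(S_{ij}^6+v_{ij}^3)$. As long as the preceding bounds hold, Lemma 2c) gives each of the $2T$ increments conditional variance at most $n^{-1+o(1)}$.

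**c)** By unimodality and the density bound, each of the $O(n)$ coordinates violates c) with probability $O(n^{-5/2})$.

**d)** Fix $u$ supported on its first $t$ coordinates, and put $\sigma=\min(1,\epsilon|u_t|)$. Given the past before $q^t$, the variables $\langle u,Q_j\rangle$ are independent. Modulo $2\pi/\Delta$, each has density at most $C/\sigma$. For small $c$, at least half of them have $\{\langle u,Q_j\rangle\}\ge c\sigma$, except with probability $e^{-N}$.

A grid of spacing $n^{-3}$ in the ball of radius $n^4/\delta$ has at most $n^{O(1)}e^{hn}$ points. Also, $\sqrt\Theta$ is subadditive and $n$-Lipschitz. Hence, w.h.p., every such $u$ in this ball with $|u_t|\ge1/n$ satisfies
$$\Theta(u)\ge c_0N\min(1,\epsilon^2u_t^2).\tag{17}$$

Now take any $u$ with $\tau<\|u\|\le n^3/\delta$. Put $L_1=L^2\ln^2n$, and let $t$ be the last index with $|u_t|\ge\tau L_1^{-t}$. The later coordinates change $\sqrt\Theta$ by $o(\sqrt N\epsilon\tau L_1^{-t})$. So (17) gives $\Theta(u)\ge\tau^2n^{1-o(1)}$.

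Let $\mathcal R=\{u:\|u\|\le n^3/\delta,\ \Theta(u)\le c_0N/16\}$. Suppose that two points of $\mathcal R$ agree to within $1/n$ in all coordinates after $t$. By subadditivity and (17), their $t$th coordinates differ by at most $1/\epsilon$. Subdividing the coordinates from last to first covers $\mathcal R$ by $n^{O(1)}$ cubes of side $1/n$. The integral in d) is therefore at most
$$n^{O(1)}\exp(-\tau^2n^{1-o(1)})+n^{O(1)}\exp(hn-c_0c_1N/16).$$
The second term is exponentially small for small $\rho_0$. ∎

## Appendix B: Proof of Proposition 2

Define $\nu_j^t$ by keeping only the first $t$ kernels in (5). The conditional density bound gives $\mathbb E\nu_j^t[1]\le n^T$. We may therefore also restrict to $\nu_j^t[1]\le n^{T+2}$ for all $j$ and all times reached so far.

Split $K=K^{\le R}+K^{>R}$ by a sharp Fourier cutoff at $R$, so that $|K^{\le R}|\le R$. The next lemma is uniform in $f$, which allows $f$ to depend on later queries.

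**Lemma 3.** *Fix $t$ and $\beta>0$. Let $\omega,R$ be deterministic, with $n^{0.9}\le\omega\le\rho^{4/3}n$ and $\omega n^\beta\le R^2\le n^2$. W.h.p., for all $j$ and all product functions $f$ of size at most $\omega$,*
$$\big|\nu_j^{t-1}\big[f\,K^{>R}(\langle\hat m^t,\cdot\rangle-X_{jt})\big]\big|\le e^{-\omega}.$$

*Proof.* Let $E$ be a cylinder event prescribing at most $6\omega$ coordinates. Let $\Delta_E$ be the expression above with $\mathbf 1_E$ in place of $f$. Bound the conditional density of $X_{jt}$, apply Plancherel's identity, and average over the dither of $m^t$. This gives
$$\mathbb E[\Delta_E^2\mid\text{past}]\le\sqrt n\sum_{a,a'}\nu_j^{t-1}(a)\nu_j^{t-1}(a')\int_{|v|>R}|\hat K(v)|^2e^{-\epsilon^2v^2\|a-a'\|^2/(2n)}dv.$$
Choose $c'$ so that each $a$ has at most $e^{\gamma n/2}$ neighbors with $\|a-a'\|^2\le c'n$. For these pairs, use $\|K\|_2^2\max\nu_j^{t-1}\le e^{-\gamma n}$. For the other pairs, use the Gaussian factor. After decreasing $c'$, we obtain
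$$\mathbb E\Delta_E^2\le n^{O(1)}\big(e^{-\gamma n/2}+e^{-c'\epsilon^2R^2}\big).$$

There are at most $\exp(C\omega\ln(en/\omega))$ cylinders. Since $\gamma\ge c\rho$ and $\rho^{4/3}\ln(1/\rho)$ is much smaller than $\rho$, we get $\mathbb E\sum_E|\Delta_E|\le e^{-4\omega}$. Thus w.h.p. this sum is at most $e^{-3\omega}$ for every $j$.

Expand $f=\sum_I\prod_{i\in I}(f_i-1)$. The terms with $|I|\le6\omega$ form a combination of cylinder indicators with coefficients at most $e^\omega$ in modulus. The other terms have total supremum norm at most $\sum_{r>6\omega}\omega^r/r!\le e^{-4\omega}$. Since $|K^{>R}|\le K+R$, the expression is at most $e^{-2\omega}+n^{O(1)}e^{-4\omega}$. ∎

**a)** Replace the kernels in (5) by $K^{\le R_t}$, from the last to the first. At time $t$, write the later kernels as Fourier integrals. Their characters have total size at most $n^{1-3\beta_t+o(1)}$. Lemma 3 with $\omega=n^{1-2.5\beta_t}$ bounds the replacement error by $n^{O(1)}e^{-n^{0.975}}$.

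Finally, remove the typicality indicator and replace $\hat K$ by $1$ on $\mathcal D$. These changes cost at most $e^{-c'n}\sup|f|\le e^{-c'n+n^{0.95}}$. This proves a).

**b)** We first show that
$$\nu_j[e^{\langle\zeta,\cdot\rangle}]\le n^{o(1)}e^{C\|\zeta\|^2}\qquad\text{for real }\zeta\text{ with }\|\zeta\|\le c\rho^{4/3}\sqrt n.\tag{18}$$
The product function $f=e^{\langle\zeta,\cdot\rangle}/\mu_j[e^{\langle\zeta,\cdot\rangle}]$ has size at most $C\sqrt n\|\zeta\|$.

If $\|\zeta\|\le n^{0.4}$, use a), and apply (4) to the coordinates with $|\zeta_i|\le1$. The other coordinates number at most $n^{0.8}$, so they carry a vanishing fraction of $\|Mv\|^2$. Hence $\nu_j[f]\le\int e^{-c_1\|Mv\|^2}dv+1\le n^{o(1)}$.

For larger $\zeta$, use Lemma 3 with $R=n$ and $\omega=\rho^{4/3}n$. It gives $\nu_j^t[f]\le n\,\nu_j^{t-1}[f]+1$, so $\nu_j[f]\le n^{O(1)}\le e^{\|\zeta\|^2}$. Lemma 2a) completes the proof of (18).

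Taking $\zeta=0$ bounds $\nu_j[1]$. For $k\le C_1\rho n$, with $C_1$ chosen below, apply Chernoff's bound with $\zeta=15h\rho\sqrt k\,u$. For small $\rho_0$, this $\zeta$ is admissible in (18). It bounds the weight of the half-space by $n^{o(1)}e^{-4h\rho k}$.

For $k>C_1\rho n$, let $\Omega$ be the $\nu_j\otimes\nu_j$ weight of the pairs $a\ne a'$ with $\langle a,a'\rangle\ge k/16$. For distinct $a,a'$, the dither gives $\langle\hat m^t,a-a'\rangle$ a conditional density at most $n^{O(1)}$. The two kernels at time $t$ thus have conditional expected product at most $n^{O(1)}$. By the Hoeffding and Markov inequalities, w.h.p. $\Omega\le n^{O(1)}e^{-ck^2/n}$ for all $j$ and $k$.

Let $\mathcal H$ be the half-space in b), and put $x=\nu_j(\mathcal H)$. By (5),
$$\frac k8x^2\le\Big\|\sum_{a\in\mathcal H}\nu_j(a)\,a\Big\|^2\le\frac k{16}x^2+Cn\big(\Omega+e^{-(\gamma+\eta)n}x\big).$$
Hence $x\le n^{O(1)}e^{-ck^2/(2n)}+e^{-\gamma n}$. A sufficiently large $C_1$ gives the claimed bound. ∎

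## Appendix C: Proof of Proposition 3

**a)** By (7), $|I|\le4n^{0.92}$ and $\|u_{I^c}\|^2\le n^{0.02+o(1)}$. Also, $\|u_{I^c}\|_\infty=o(1)$. These facts give both stated bounds on the right side of (8).

As in Step 2, $\|\tilde U\|\le2\|U\|$, so (6) allows us to replace $Ur$ by $u$. The function $e^{\langle\zeta+\mathrm iu,\cdot\rangle}$ has size at most $n^{0.93}$. We apply Proposition 2a) and substitute $g=Mv$. The additive errors are absorbed by the last term in the exponent of (8).

On $M\mathcal D$, we have $\|g\|_\infty^2\le\min(\ell\|g\|^2,o(1))$. For $i\notin I$, (3) gives
$$\ln|\Phi_{ij}(\zeta_i+\mathrm i(u_i+g_i))|\le\tfrac12\zeta_i^2-\tfrac12(u_i+g_i)^2+C(\zeta_i^4+u_i^4+g_i^4).$$
For $i\in I$, (4) gives the bound $\frac12\zeta_i^2+C\zeta_i^4-c_1\{u_i\}^2+2c_1g_i^2$. The cross term $\langle u_{I^c},g\rangle$ vanishes by (7). The remaining integral in $g$ is at most
$$\frac{c_M}{(2\pi)^{T/2}}\int_{M\mathcal D}\exp\Big(-\tfrac12(1-C\ell|I|)\|g\|^2+C\|g\|_\infty^2\|g\|^2\Big)dg\le c_M\big(1+O(\ell(1+|I|))\big).$$
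Since $\|\zeta\|_4^4\le n^{-1+o(1)}$, this proves (8).

**b)** Scaling $U$ toward zero only increases $\Pi_j(U)$. By continuity, we may assume $\psi(U)=n^{0.02}$. For standard Gaussian $r\in\mathbb R^T$, part a) gives
$$\Pi_j(U)=\mathbb E_r\big|\nu_j[e^{\mathrm i\langle Ur,\cdot\rangle}]\big|^2\le n^{o(1)}\,\mathbb E_r\exp\Big(-c_1\sum_i\{\langle\tilde U_i,r\rangle\}^2\Big)+n^{-1}.$$
The last term covers the event $\|r\|>\ln n$.

Put $\psi_i=\min(\tau^2,\|\tilde U_i\|^2)$, and discard the indices with $\psi_i=0$. Modulo $2\pi/\Delta$, the variable $\langle\tilde U_i,r\rangle$ has density at most $C/\sqrt{\psi_i}$. Therefore
$$\mathbb E_r\exp\big(-c_1(\psi/\psi_i)\{\langle\tilde U_i,r\rangle\}^2\big)\le C\psi^{-1/2}.$$
Hölder's inequality with exponents $\psi/\psi_i$ now gives $\Pi_j(U)\le n^{-0.01+o(1)}$. ∎
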